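\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\Rel}{\mathcal{R}}
\newcommand{\maj}{\mathsf{maj}}
\newcommand{\good}{\mathbf{Z_{good}}}

\begin{document}
\title{A Simple Equilibrium Proof for the Generic Superlight Client}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a simple proof of the main theorem of Lu, Tang and Wang on rational superlight clients: with two non-cooperative relays, sufficient deposits and nonnegative fees, honest play is the outcome of a sequential equilibrium of their game, up to negligible error. The deposit bounds are theirs. The equilibrium is explicit: the client follows the majority of the responses and reads a tie as ``false''. One likelihood ratio justifies all her beliefs, and six payoffs settle the relays' incentives. No dominance lemma or backward induction is used. The argument also gives their single-relay theorem for the basic incentive, under its original conditions.
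\end{abstract}

\section{Introduction}

A light client wants to know whether a transaction is in a blockchain of which she holds no copy. In the protocol of Lu, Tang and Wang \cite{LTW}, she asks two full nodes, called relays, and reports their signed responses to an arbiter contract that holds everyone's deposits. The contract can check a proof that the answer is ``true'', but there is no proof for ``false''. The main theorem \cite[Theorem~1]{LTW} says that suitable deposits nevertheless make honesty a sequential equilibrium outcome over $k$ queries.

\subsection{Insufficiencies of the existing proof}

The only earlier proof we know is the original one \cite[Appendices~D and~E.1]{LTW}. It lists the utilities in three tables, with over 150 rows in all. From these it argues that reporting every response is dominant for the client, treats the last query, and concludes by backward induction.

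\smallskip\noindent{\bf Off-path play is left open.}
What a relay earns by lying or by silence depends on what the client then outputs. The original argument fixes her output and belief at only two of her nine information sets. The other seven need best responses to consistent beliefs too.

\smallskip\noindent{\bf Dominance is more than is needed.}
Full reporting only has to be optimal under the equilibrium beliefs. For some parameters of the contract it is in fact not dominant (Section~\ref{sec:disc}).

\subsection{Our results}

\noindent{\bf Contributions.}
We prove the two-relay theorem directly from the definition of sequential equilibrium, under the original deposit conditions and for every prior on the truth (Theorem~\ref{thm:two}). We assume that the fee for an unrefuted ``false'' is nonnegative. This is automatic for the mechanism in the main text of \cite{LTW}, and necessary for the variant in its appendix whenever the predicate can be false. A few more lines give the single-relay theorem for the basic incentive (Theorem~\ref{thm:one}).

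\smallskip\noindent{\bf Proof in a nutshell.}
Let relays make mistakes far more rarely when the predicate is true than when it is false. In the limit, whatever the client receives, she is \emph{certain} that the majority is right, with a tie meaning ``false''. So she never has to weigh one state against the other. At every history that a player considers possible, the prescribed play then maximizes the payoff of each remaining query separately, and we just add up.

Choosing off-path beliefs to sustain truthful reports is a familiar idea from games with several informed senders \cite{KM,Bat}. Our contribution is the particular choice and the resulting proof; see also Appendix~\ref{app:related}.

\section{Preliminaries}

\noindent{\bf Sequential equilibrium} \cite{KW}.
In a finite extensive game, an \emph{assessment} $(s,\mu)$ consists of a behavioral strategy profile $s$ and a distribution $\mu$ on each information set. It is \emph{consistent} if it is a limit of completely mixed profiles paired with their Bayesian beliefs. A consistent assessment is an \emph{$\eta$-sequential equilibrium} if, at every information set, the player who moves can gain at most $\eta$ in $\mu$-expectation by replacing its whole strategy while the others follow $s$.

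\section{Problem Formulation}

The game and its payoffs are those of \cite{LTW}. We only write the truth and the responses as numbers.

\subsection{The light-client game}

The game $\Gamma_2^k$ has up to $k$ queries, each played as follows.
\begin{enumerate}
\item The client asks ($Q$), or aborts ($B$) and ends the game.
\item Chance draws a fresh truth $\theta$. It is $+1$ (true, action $a$) with probability $\rho$ and $-1$ (false, action $a'$) otherwise. As usual, a chance move of probability zero is omitted from the tree.
\item Each relay $\Rel_i$ sees $\theta$ and picks a response $m_i$: the truth $\theta$ (action $t$), the lie $-\theta$ (action $f$), or silence $0$ (action $x$). The relays are non-cooperative: $\Rel_2$ moves second without seeing $m_1$.
\item The client sees $m=(m_1,m_2)$ but not $\theta$. She reports to the contract all the responses received ($T$), one out of two ($L$ or $R$), or none ($X$). She also outputs $+1$ ($A$), outputs $-1$ ($A'$), or consults a full node of her own ($O$).
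\end{enumerate}
The proof does not depend on what the players learn about completed queries.

\subsection{Economic factors}

All parameters are nonnegative. For each query the client has deposited $d_L$ and each relay $d_F$. On asking, the client pays in a fee $p$ and a refundable amount $e$. The contract then pays out by Table~\ref{tab:pay}. A reported claim of ``true'' is \emph{valid} if $\theta=+1$ and \emph{invalid} otherwise. A reported claim of ``false'' is written $\bot$. The fee for $\bot$ is discounted by $r$; the two-relay mechanism in the main text of \cite{LTW} has $r=0$.\footnote{Table~\ref{tab:pay} lists Clauses 1 and 3--10 of \cite[Appendix~C.1]{LTW}. Clause~2 does not occur, since the game there omits invalid proofs of true claims. In Clause~5 the relay that answered $\bot$ is paid, as in the text of \cite{LTW}; one branch of its pseudocode swaps the index. Where its utility tables differ from the clauses (the table for $O$ omits $d_L$, for instance), we follow the clauses. The further $d_L$ that its Appendix~D credits at expiry would only add to the client's reason not to abort.}

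\begin{table}[t]
\centering
\caption{Payouts for one query, up to exchanging the relays. A dash marks a relay that was silent or was not reported.}\label{tab:pay}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{ll|ll|l}
\hline
$\Rel_1$ & $\Rel_2$ & Paid to $\Rel_1$ & Paid to $\Rel_2$ & Client's refund\\
\hline
valid & valid & $d_F+p/2$ & $d_F+p/2$ & $e$\\
valid & $\bot$ & $3d_F/2+p$ & $0$ & $e+d_F/2$\\
invalid & invalid & $0$ & $0$ & $e+p+2d_F$\\
invalid & $\bot$ & $0$ & $d_F+p/2-r$ & $e+p/2+r+d_F$\\
$\bot$ & $\bot$ & $d_F+p/2-r$ & $d_F+p/2-r$ & $e+2r$\\
\hline
valid & -- & $d_F+p$ & $d_F$ & $e/2$\\
invalid & -- & $0$ & $d_F$ & $(e+p+d_F)/2$\\
$\bot$ & -- & $d_F+p/2-r$ & $d_F$ & $e/2+r$\\
-- & -- & $d_F$ & $d_F$ & $0$\\
\hline
\end{tabular}
\end{table}

Utilities are sums over the queries that are asked. In one query:
\begin{itemize}
\item The client gets $d_L-p-e$ plus her refund. She loses $v$ if she outputs $-\theta$, and $c$ if she plays $O$.
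\item Relay $\Rel_i$ gets its payout. If the client outputs $-\theta$, it also gets a malicious benefit in $[0,v_i]$, which may depend on the history.
\end{itemize}
We call these the \emph{ideal} payoffs. As in \cite{LTW}, the actions $x$ and $X$ also cover attacks on the cryptography, whose expected worth is a negligible function $\epsilon$ of the security parameter $\lambda$. We therefore allow each payoff of each query to differ from the ideal one by at most $\epsilon$.

\section{Security analysis}

\noindent{\bf Security theorems.}
The main theorem concerns two relays.

\begin{theorem}[{\cite[Theorem 1]{LTW}}]\label{thm:two}
Let $0\le r\le p/2$ and $\rho\in[0,1]$. Suppose that $d_F+p/2>v_i$ for $i=1,2$ and that $d_L>p+e$. Then $\Gamma_2^k$ has a $2k\epsilon$-sequential equilibrium under which play ends, with probability one, in
\[
\good=(QattTA\,|\,Qa'ttTA')\{k\}.
\]
If also $c>p>0$, all parties are willing to set up the protocol: net of deposits, each query costs the client less than her own node would, and earns each relay $p/2>0$ if the predicate is true and $p/2-r\ge0$ if it is false.
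\end{theorem}

The game $\Gamma_1^k$ is the same with $\Rel_2$ removed, with $r\in[0,p]$, and with these payouts \cite[Section~6.3]{LTW}:
\[
\begin{array}{l|c@{\qquad}c@{\qquad}c@{\qquad}c}
 & \text{valid} & \text{invalid} & \bot & \text{--}\\ \hline
\text{paid to }\Rel_1 & d_F+p & 0 & d_F+p-r & d_F\\
\text{client's refund} & e & e+p+d_F & e+r & 0
\end{array}
\]

\begin{theorem}[{\cite[Theorem 2]{LTW}}]\label{thm:one}
Let $\rho\in[0,1]$. Suppose that $d_F+p-r>v_1$, $r>v_1$ and $d_L>p+e$. Then $\Gamma_1^k$ has a $2k\epsilon$-sequential equilibrium under which play ends in $(QatTA\,|\,Qa'tTA')\{k\}$ with probability one. If also $c>p>r$, each query costs the client less than $c$ and earns the relay a positive amount, net of deposits.
\end{theorem}

\noindent{\bf Interpretations of the theorems.}
Polynomial-time parties make polynomially many queries, so the error $2k\epsilon$ is negligible in $\lambda$, as \cite{LTW} requires. For the ideal payoffs the equilibria are exact. The complete proofs are in Appendix~\ref{app:proofs}.

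\section{Discussions on the conditions}\label{sec:disc}

\noindent{\bf The range of $r$.}
The original statement of Theorem~\ref{thm:two} does not mention $r$, but it cannot hold for a fixed $r>p/2$ when $\rho<1$. If the last predicate is false, honest play pays a relay $d_F+p/2-r$. Silence pays at least $d_F$ whatever the others do, which is a non-negligible gain.

\smallskip\noindent{\bf Full reporting need not be dominant.}
Suppose the client holds a valid proof and a $\bot$. Reporting both refunds $e+d_F/2$, and reporting only $\bot$ refunds $e/2+r$. So the dominance asserted in \cite[Lemma~1]{LTW} fails when $r>(e+d_F)/2$. This is why we read a tie as ``false'': the client then gives probability zero to the one case in which withholding could pay.

\section{Conclusion}

One assessment, the majority rule with ties read as ``false'', accounts for both theorems on the basic incentive. Like the originals, they assert that an honest equilibrium of the finite game exists, and not that it is unique. The third theorem of \cite{LTW} concerns a different mechanism, with a public monitor, and is not treated here.

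\appendix

\section{Proofs for the security theorems}\label{app:proofs}

\subsection{Proof for Theorem \ref{thm:two}}

Let $\maj(m)=+1$ if $m_1+m_2>0$, and $\maj(m)=-1$ otherwise. Define the profile $s$ by:
\begin{quote}
In every query, whatever happened before, each relay sends $\theta$. The client asks, reports everything she receives, and outputs $\maj(m)$.
\end{quote}
Under $s$, play ends in $\good$. We first take the ideal payoffs and $0<\rho<1$.

\begin{lemma}\label{lem:belief}
There is a consistent assessment $(s,\mu)$ in which, in every query, $\Rel_2$ is certain that $m_1=\theta$, and the client, on seeing $m$, is certain that $\theta=\maj(m)$.
\end{lemma}

\begin{proof}
For $\delta\in(0,1)$, let each relay send $m_i$ with probability proportional to
\[
\delta^{2(1-m_i)}\quad\text{if }\theta=+1,\qquad\qquad \delta^{1+m_i}\quad\text{if }\theta=-1.
\]
Let the client give weight $1$ to her prescribed action and weight $\delta$ to each other action. These profiles are completely mixed and tend to $s$ as $\delta\to0$. By compactness, their Bayesian beliefs converge along a subsequence to some $\mu$.

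A history gets $\mu$-probability zero if its probability, divided by that of another history in its information set, tends to zero. For $\Rel_2$, this applies to any history with $m_1\ne\theta$: replace $m_1$ by $\theta$. For the client, pair the histories $h_+$ and $h_-$ that have the same earlier queries and the same $m$, but current truths $+1$ and $-1$. The common past cancels and the normalizing sums tend to $1$, so
\begin{equation}\label{eq:ratio}
\frac{\Pr[h_+]}{\Pr[h_-]}=(1+o(1))\,\frac{\rho}{1-\rho}\;\delta^{\,2-3(m_1+m_2)} .
\end{equation}
This tends to $\infty$ if $m_1+m_2\ge1$, and to $0$ if $m_1+m_2\le0$. \qed
\end{proof}

\begin{lemma}\label{lem:query}
Fix one query and its truth $\theta$.
\begin{enumerate}
\item[(a)] If $\theta=\maj(m)$, then reporting everything and outputting $\maj(m)$ maximizes the client's payoff for the query, and this payoff is positive.
\item[(b)] If the other relay sends $\theta$ and the client follows $s$, then sending $\theta$ maximizes a relay's payoff for the query.
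\end{enumerate}
\end{lemma}

\begin{proof}
(a) The output is correct, so it costs nothing. The responses are not a valid proof and a $\bot$, since that would give $\theta=+1$ and $\maj(m)=-1$. In every other row of Table~\ref{tab:pay}, withholding responses does not raise the refund. The payoff is at least $d_L-p-e>0$.

(b) The client errs only when $\theta=+1$ and the relay lies. So the payoffs of $\Rel_i$ are
\[
\begin{array}{c|c@{\qquad}c@{\qquad}c}
 & \text{truth} & \text{silence} & \text{lie}\\ \hline
\theta=+1 & d_F+p/2 & d_F & \text{at most }v_i\\
\theta=-1 & d_F+p/2-r & d_F & 0
\end{array}
\]
The first entry of each row is a maximum, since $v_i<d_F+p/2$ and $r\le p/2$. \qed
\end{proof}

\noindent Proof of Theorem~\ref{thm:two}:
\begin{proof}
Take an information set and a history $h$ in it with $\mu(h)>0$. Fix the truths not yet drawn at $h$; their distribution does not depend on anyone's strategy. Let the player who moves at $h$ use any strategy, while the others follow $s$. The payoffs of completed queries are fixed by $h$. We claim that no remaining query pays the player more than it would under $s$.

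If the player is a relay, the client asks every remaining query and the other relay sends $\theta$ in each. This holds by Lemma~\ref{lem:belief} for a response already sent at $h$, and by the definition of $s$ for later ones. So Lemma~\ref{lem:query}(b) gives the claim.

If the player is the client, the responses do not depend on her play, and $\theta=\maj(m)$ in every remaining query that is asked. Again this holds by Lemma~\ref{lem:belief} for responses already sent, and by the definition of $s$ for later ones. A query lost by aborting pays $0$. So Lemma~\ref{lem:query}(a) gives the claim.

Summing over queries and averaging over the truths and over $h$ shows that $(s,\mu)$ is an exact sequential equilibrium.

If $\rho\in\{0,1\}$, the client knows $\theta$. Let her always output it and send a report with the largest refund, choosing $T$ whenever $T$ is one. By Lemma~\ref{lem:query}(a), she chooses $T$ when both relays are truthful. No relay can now get a malicious benefit. A relay that deviates sends no valid proof, so by Table~\ref{tab:pay} it is paid at most $d_F+p/2-r$, which is at most its honest payout. With the same trembles for $\Rel_2$'s beliefs, the same summation gives an exact equilibrium.

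Passing from the ideal payoffs to the actual ones leaves consistency intact and changes each utility by at most $k\epsilon$. Hence no deviation gains more than $2k\epsilon$.

Finally, honest play involves no attack and uses only the rows (valid, valid) and $(\bot,\bot)$. Net of deposits, a query therefore costs the client $p$ or $p-2r$, both less than $c$ when $c>p$, and earns each relay $p/2$ or $p/2-r$ respectively. \qed
\end{proof}

\subsection{Proof for Theorem \ref{thm:one}}

\begin{proof}
Use the same profile and trembles, with $m_2=0$ in the definition of $\maj$. The exponent in \eqref{eq:ratio} becomes $1-3m_1$, so Lemma~\ref{lem:belief} still holds for the client. Lemma~\ref{lem:query}(a) holds because withholding the only response refunds $0$. For Lemma~\ref{lem:query}(b), the relay's payoffs are
\[
\begin{array}{c|c@{\qquad}c@{\qquad}c}
 & \text{truth} & \text{silence} & \text{lie}\\ \hline
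\theta=+1 & d_F+p & \text{at most }d_F+v_1 & \text{at most }d_F+p-r+v_1\\
\theta=-1 & d_F+p-r & d_F & \text{at most }v_1
\end{array}
\]
The first entry of each row is a maximum, since $v_1<r\le p$ and $v_1<d_F+p-r$. If $\rho\in\{0,1\}$, the client outputs the known truth instead, which only removes the terms $v_1$. The summation and the bound $2k\epsilon$ are as before. Net of deposits, each honest query transfers $p$ or $p-r$ from the client to the relay. When $c>p>r$, both amounts lie strictly between $0$ and $c$. \qed
\end{proof}

\section{Other Related Work}\label{app:related}

\noindent{\bf Deposits and rational servers.}
The closest precursor of the two-relay mechanism is the Prisoner's contract of Dong et al.\ \cite{Dong}. It sets two servers against each other and is also analyzed by sequential equilibrium, but its client is honest and a trusted party settles disputes. Moshrefi et al.\ \cite{Mos} later built light clients from slashing, watchers and insurance, in a different model.

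\smallskip\noindent{\bf Sources of the techniques.}
Obtaining beliefs from trembles that vanish at different rates is standard since Kreps and Wilson \cite{KW}. The role of the receiver's beliefs after conflicting messages is studied by Krishna and Morgan \cite{KM} and Battaglini \cite{Bat}. Repeating a stage equilibrium regardless of history is a textbook construction \cite{OR}. We use these ideas, but no theorem from these works.

\end{document}
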